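\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\GO}{\mathcal O}

\title[Characteristic polynomial coefficient bound]{A short proof of Dumas's bound on the coefficients of the characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dumas showed that, for a complex matrix of order $n\geq4$ with entries of modulus at most $B>1$, the coefficients of the characteristic polynomial have modulus at most $(2^{0.21163175}\,nB^2)^{n/2}$. We give a short proof of this bound, with the same constant. Bernoulli's inequality replaces both the Stirling-type estimates and the study of derivatives. We also give an elementary way to shorten the search for an input-dependent bound.
\end{abstract}

\maketitle

\section{Introduction}

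The characteristic polynomial of an integer matrix can be recovered by Chinese remaindering from its images modulo several primes. A deterministic algorithm needs a bound on the coefficients to decide how many primes to use. For a matrix of order $n\geq4$ with entries of modulus at most $B>1$, several such bounds on the bit size have the form
\[
\frac n2\left(\log_2(n)+\log_2(B^2)+c\right).
\]
The value $c\approx3.4427$ of Giesbrecht and Storjohann \cite[Lemma 2.1]{GS} was lowered to $1.6669$ by Dumas, Pernet and Wan \cite[Lemma 4.1]{DPW}, and then to $0.21163175$ by Dumas \cite[Lemma 2.1]{Dumas}. This last estimate is the main result of \cite{Dumas}, and our purpose is to simplify its proof.

Like \cite{DPW,Dumas}, we start by applying Hadamard's inequality to the principal minors. The work then lies in maximizing the resulting expression over the order $n$ and the index $j$ of the coefficient. In \cite{Dumas}, the cases $j=0$, $j=1$ and $j\geq2$ are treated separately. The second is settled by locating the zeros of a derivative. The third uses St\u{a}nic\u{a}'s form of Stirling's formula \cite{Stanica}, followed by two maximizations of transcendental functions, first in $j$ and then in $n$.

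Here one application of Bernoulli's inequality covers every $j$, and leaves only the quantity $r^j/(j!)^2$, with $r=n(1-1/n)^{n-1}$, to be estimated. This is done in Section~\ref{ssec:bound}. Section~\ref{ssec:locate}, on which the proof does not depend, deals with the bound computed at runtime.

\section{Bounding the characteristic polynomial through its minors}

For $A\in\C^{n\times n}$ we write $C_A(X)=\det(XI-A)=\sum_{j=0}^nc_jX^j$ and $\|C_A\|_\infty=\max_j|c_j|$. We use the convention $0^0=1$.

\subsection{The absolute bound}\label{ssec:bound}

\begin{lemma}[Dumas]\label{lem:main}
Let $n\geq4$ and $B\geq1$. If the entries of $A\in\C^{n\times n}$ have modulus at most $B$, then
\[
\log_2\|C_A\|_\infty\leq\frac n2\left(\log_2(n)+\log_2(B^2)+0.21163175\right).
\]
\end{lemma}

\begin{proof}
Up to sign, $c_j$ is the sum of the $\binom nj$ principal minors of order $n-j$ \cite[\S III.7]{Gantmacher}. By Hadamard's inequality \cite[Theorem 16.6]{GG}, a minor of order $k$ has modulus at most $(kB^2)^{k/2}$. Hence
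\begin{equation}\label{eq:F}
|c_j|\leq F(n,j):=\binom nj\left((n-j)B^2\right)^{(n-j)/2}.
\end{equation}
Let $q=1-1/n$ and $r=nq^{n-1}$. Bernoulli's inequality says that $n-i\leq nq^i$ for $i=0,\dots,n$. Applying it to each factor of $n(n-1)\cdots(n-j+1)$ and of $(n-j)^{n-j}$, and using $B\geq1$, we get
\begin{equation}\label{eq:key}
|c_j|^2\leq\frac{n^{2j}q^{j(j-1)}}{(j!)^2}\cdot n^{n-j}q^{j(n-j)}\cdot B^{2n}
=(nB^2)^n\,\frac{r^j}{(j!)^2}.
\end{equation}
So it suffices to show that $M=\max_{j\geq0}r^j/(j!)^2$ satisfies $\frac1n\log_2M\leq0.21163175$.

Suppose that $n\geq7$. We have $(j!)^2=\prod_{i=1}^ji(j+1-i)\geq j^j$, and $x\leq e^{x/e}$ for all real $x$. Thus $r^j/(j!)^2\leq(r/j)^j\leq e^{r/e}$ for $j\geq1$, and so $M\leq e^{r/e}$. Since $n/r=(1+\frac1{n-1})^{n-1}$ increases with $n$,
\[
\frac1n\log_2M\leq\frac{r/n}{e\ln2}\leq\frac{(6/7)^6}{e\ln2}<\frac{0.397}{1.88}<0.2112.
\]

For $n=4,5,6$ we have $r=\frac{27}{16},\frac{256}{125},\frac{3125}{1296}$ respectively. As $1<r<4$, only the first factor of $r^j/(j!)^2=\prod_{i=1}^j(r/i^2)$ exceeds $1$, so $M=r$. The three values of $\frac1n\log_2r$ are $0.188\ldots$, $0.206\ldots$ and
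\[
\frac{5\log_25-4\log_26}{6}<\frac{5\cdot2.3219281-4\cdot2.5849625}{6}=0.21163175.\qedhere
\]
\end{proof}

The constant survives because Bernoulli's inequality is an equality for $i=0$ and $i=1$. Nothing is therefore lost at $n=6$, $j=1$, the case which determines it.

As an illustration, take the example of \cite{DPW,Dumas}, namely
\begin{equation}\label{eq:ex}
A_0=2I-vv^t,\qquad v=(1,-1,-1,-1,-1)^t.
\end{equation}
Its entries are $\pm1$, and its characteristic polynomial is
\[
(X-2)^4(X+3)=X^5-5X^4+40X^2-80X+48.
\]
Inequality \eqref{eq:key} gives $|c_1|^2\leq5^5\cdot\frac{256}{125}=80^2$, which is attained.

For large orders there is a different approach, through the inequality of Goldstein and Graham for determinants of polynomials (see \cite{Lossers}). It amounts to using Hadamard's inequality for $zI-A$ on the circle $|z|=1$, and yields $\|C_A\|_\infty\leq((n+3)B^2)^{n/2}$ for $B\geq1$. This is sharper than Lemma~\ref{lem:main} when $n\geq19$, but does not give the lemma for $4\leq n\leq18$.

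\subsection{Locating the largest term}\label{ssec:locate}

Once $n$ and $B$ are known, one can evaluate $\max_jF(n,j)$ directly. It was observed in \cite[Lemma 2.2]{Dumas} that only the first few indices matter. The argument there differentiates $F$ in $j$ and estimates harmonic numbers. Comparing consecutive terms is enough for the following version.

\begin{lemma}\label{lem:locate}
Under the assumptions of Lemma~\ref{lem:main},
\[
\|C_A\|_\infty\leq\max\left\{F(n,j)\;:\;0\leq j\leq n,\ eB^2j^2+j<n+3\right\}.
\]
The logarithm of this bound can be computed with $\GO(1+\sqrt n/B)$ arithmetic operations, comparisons and evaluations of logarithms.
\end{lemma}

\begin{proof}
For $1\leq j\leq n$ and $m=n-j+1$, we have
\begin{equation}\label{eq:ratio}
\frac{F(n,j)^2}{F(n,j-1)^2}=\frac{m^2(m-1)^{m-1}}{m^mB^2j^2}\leq\frac{m+2}{eB^2j^2}.
\end{equation}
The inequality is clear for $m=1$. For $m\geq2$ it follows from $(1-1/m)^m\leq1/e$ and $m^2\leq(m-1)(m+2)$.

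Let $j$ be the first index at which $F(n,\cdot)$ is maximal. Either $j=0$, or the ratio \eqref{eq:ratio} exceeds $1$. In both cases $eB^2j^2+j<n+3$, and \eqref{eq:F} gives the bound. There are $\GO(1+\sqrt n/B)$ indices satisfying this condition, and the equality in \eqref{eq:ratio} gives each $\log F(n,j)$ from the previous one in $\GO(1)$ operations.
\end{proof}

The search in \cite[Lemma 2.2]{Dumas} stops at the positive root $D$ of $\frac\delta2B^2D^2+D=n$, where $\delta\approx5.418236<2e$. If $j\geq D+1$, then
\[
eB^2j^2+j\geq(eB^2D^2+D)+(eB^2+1)>n+3.
\]
Lemma~\ref{lem:locate} therefore shows that the indices $0,\dots,\lceil D\rceil$ suffice. The limit $D$ must indeed be rounded up. For the matrix $BA_0$ with $B=4/3$ one finds $D\approx0.92$, whereas $|c_1|=80B^4$ exceeds $F(5,0)\approx74.5B^4$.

\section{Conclusion}

Dumas's bound on the characteristic polynomial follows, with its original constant, from the inequalities of Hadamard and Bernoulli, elementary facts about $e$, and four numerical evaluations. The estimate of \cite{Dumas} for the minimal polynomial rests on a separate eigenvalue argument, which we have not revisited.

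\end{document}
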